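\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}
\DeclareMathOperator{\smax}{smax}

\begin{document}

\title{Directional proximal point method with sub-gradient directions:\\
a convex function on which every parameter sequence fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directional proximal point method (Direction PPM) of Hwang and Yueh replaces a proximal step with a scalar problem along a search direction. Its simplest form searches along a negative sub-gradient at the current iterate. We ask what this form can achieve when the proximal parameters and sub-gradients are chosen with full knowledge of the objective. For every $n\ge3$, we construct a non-differentiable strongly convex function on $\R^n$ and an open set of initial points from which every choice converges to a non-minimizer, although the function is smooth near every iterate. For each curvature constant below one, the function can be built to defeat all gradient steps satisfying the strong Wolfe conditions as well. Yet five descent steps along negative sub-gradients reach its exact minimizer if they may overshoot further. Smooth versions with condition number at most $\kappa$ require a number of updates of order $\log\kappa$ to halve the error. Dimension three is optimal: for every finite convex function on the plane with bounded sub-level sets, some choice removes a quarter of the error every five updates.
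\end{abstract}

\section{Introduction}

The proximal point method (PPM) minimizes a convex function $f$ by iterating the operator
\[
\mathrm{prox}_{tf}(\bx)=\arg\min_{\bu\in\R^n} f(\bu)+\frac1{2t}\|\bu-\bx\|^2 .
\]
Its error after $k$ updates is at most $\|\bx^0-\bx^*\|^2/(2tk)$, however non-smooth $f$ may be \cite{guler}, but each update is an $n$-dimensional problem. Hwang and Yueh \cite{hy} proposed restricting this problem to a ray. Given a unit direction $\bar\bp_k$ and a parameter $t_k>0$, their Direction PPM sets
\begin{equation}\label{dppm}
\bx^{k+1}=\bx^k+w_k\bar\bp_k,\qquad
w_k=\arg\min_{w\ge0}\ \frac{w^2}{2t_k}+f(\bx^k+w\bar\bp_k).
\end{equation}
Their convergence analysis assumes sub-gradient-relatedness, a condition on the entire sequence of directions. As a concrete choice, they suggest negative sub-gradients that are also descent directions. They state that this choice yields convergence, and that it matches the rate of PPM when $f$ is differentiable \cite[Sections 1 and 2.2]{hy}.

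A line search along negative gradients can jam near a kink of $f$ \cite{wolfe,asl}, so some care is needed. Direction PPM has a way out of these examples, however. With a suitable $t_k$ it stops exactly on the kink, where the whole sub-differential becomes available for the following update. This raises the question of whether the claims of \cite{hy} can always be secured by a good choice of parameters and sub-gradients. We allow the choice to depend on $f$ in any way, and obtain the following answers for directions that are negative sub-gradients at the current iterate.

\begin{itemize}
\item For $n\ge3$, there is a non-differentiable strongly convex function on which, from an open set of initial points, \emph{every} sequence $\{t_k\}$ leads to a non-minimizer (Theorem~\ref{main}). For any prescribed curvature constant $\sigma<1$, the function can be built to defeat all strong Wolfe step-sizes as well.
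\item For $n\ge3$ and smooth functions, no choice gives a rate independent of the smoothness. Halving the error can require $c\log\kappa$ updates, where $\kappa$ bounds the condition number (Theorem~\ref{smooth}).
\item For $n=2$ and every finite convex function with bounded sub-level sets, some choice converges linearly with a universal ratio. Superlinear convergence cannot be guaranteed (Theorem~\ref{plane}).
\end{itemize}

The example in $\R^3$ is a small perturbation of $\|\by\|+\frac\mu2z^2$, where $\by\in\R^2$. To make real progress in $z$, an iterate must land on the axis $\by=\bzero$. We twist the level curves so that, within a spiral channel, every negative gradient ray misses the axis. The main task is to ensure that no attainable step, short or long, leaves this channel.

Section~\ref{related} reviews earlier lower bounds and counterexamples. Section~\ref{updates} describes the attainable updates and constructs the channel. Section~\ref{analysis} presents the three theorems, and Section~\ref{conclusions} concludes. The planar case is proved in Appendix~\ref{planeproof}.

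\medskip
\noindent\textbf{Notation:}\\
$\bullet$ Vectors are boldfaced, $\|\cdot\|$ is the Euclidean norm, and $\bar\bg=\bg/\|\bg\|$.\\
$\bullet$ $\Gamma_n$ is the class of convex functions $f:\R^n\to\R$ with bounded sub-level sets. We write $f^*$ for the minimum value and $\bx^*$ for a minimizer. The error at $\bx$ is $f(\bx)-f^*$.\\
$\bullet$ The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend at most on the number $\sigma$ in Definition~\ref{run}.

\section{Related works}\label{related}

The results below differ from ours mainly in the order of the choices. We fix the dimension, the function and the initial point first, and then consider all parameter sequences.

\subsection{Differentiable convex functions}

With negative gradient directions, (\ref{dppm}) is the regularized steepest descent method of Iusem and Svaiter \cite{is}. They proved convergence to a minimizer for continuously differentiable convex functions that have one, with parameters between two positive constants. A function that defeats every parameter sequence must therefore be non-differentiable somewhere. Bolte and Pauwels \cite{bp} constructed a smooth planar example in which the iterates of exact line search do not converge. That example concerns a single step-size rule.

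Recent lower bounds for gradient descent, such as \cite{ma,jeong}, concern step-sizes fixed before the function is chosen. The classical quadratic lower bounds \cite{nesterov} do allow step-sizes that depend on the function, but need a dimension larger than the number of updates. Indeed, a positive definite quadratic on $\R^n$ is minimized by $n$ gradient steps, none of which passes the line minimum: use the reciprocal eigenvalues in increasing order. Theorem~\ref{smooth} shows that, for general smooth convex functions of three variables, no fixed number of such steps even halves the error.

\subsection{Non-differentiable convex functions}

Wolfe \cite{wolfe} gave a planar convex function on which steepest descent with exact line search converges to a non-minimizer. The work closest to ours is that of Asl and Overton \cite{asl}. They proved a similar failure for step-sizes satisfying the Armijo and weak Wolfe conditions on $a|x_1|+\sum_{i\ge2}x_i$ with $a$ large. Their analysis concerns iterates at which the function is differentiable. Direction PPM can instead stop on $\{x_1=0\}$, where the shortest sub-gradient leads downhill indefinitely. In our example the kink cannot be reached by any attainable sequence of steps.

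We take from these examples the idea of adding a gentle slope to a sharp valley. Rotating the level curves of a convex function to make its gradient curves spiral is also a known idea; see Daniilidis, Ley and Sabourau \cite{dls}. Our addition is a spiral region that contains entire line-search segments, for a function whose gradient norm stays bounded away from zero near the center.

\section{Characterization of attainable updates}\label{updates}

We first eliminate the parameter $t$, and then construct a region that the resulting updates cannot leave.

\subsection{Step-sizes}

The following lemma restates the optimality condition of \cite[Lemma 2]{hy}.

\begin{lem}\label{attain}
Let $f\in\Gamma_n$, $\bzero\ne\bg\in\partial f(\bx)$, and $\bu=\bx-w\bar\bg$ with $w>0$. Then $\bu$ is the Direction PPM update of $\bx$ along $-\bar\bg$ for some $t>0$ if and only if $\bs^\top\bg>0$ for some $\bs\in\partial f(\bu)$. In that case, $f(\bu)<f(\bx)$.
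\end{lem}
\begin{proof}
By the chain rule for finite convex functions, $w>0$ solves the scalar problem in (\ref{dppm}) if and only if $w/t=\bs^\top\bar\bg$ for some $\bs\in\partial f(\bu)$. This gives the equivalence. Moreover, $f(\bx)\ge f(\bu)+w\,\bs^\top\bar\bg$.
\end{proof}

Our lower bounds apply to a larger class of updates, which may pass the line minimum.

\begin{defn}\label{run}
Let $0\le\sigma<1$. A point $\bx^+=\bx-\alpha\bg$, with $\bg\in\partial f(\bx)$ and $\alpha\ge0$, is a $\sigma$-update of $\bx$ if
\begin{equation}\label{sigma}
\bs^\top\bg\ge-\sigma\|\bg\|^2\quad\text{for some }\bs\in\partial f(\bx^+).
\end{equation}
A $\sigma$-run is a sequence $\{\bx^k\}$ in which each point is a $\sigma$-update of its predecessor.
\end{defn}

By Lemma~\ref{attain}, Direction PPM with negative sub-gradient directions produces a $\sigma$-run for every $\sigma$ and every $\{t_k\}$. (For a null step, take $\bs=\bg$.) So does exact line search. Condition (\ref{sigma}) is also one half of the strong Wolfe curvature condition with constant $\sigma$ \cite{nw}. It is unaffected by multiplying $f$ by a positive number.

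\subsection{A convex spiral}

Fix $\sigma\in[0,1)$. Choose $\eta\in(0,\frac1{10})$ with $\cos4\eta>\frac{1+\sigma}2$, and put
\[
a=\pi-4\eta,\qquad b=2a+4\eta<2\pi .
\]
Choose smooth $2\pi$-periodic functions $h_0,h_1$ such that
\begin{equation}\label{profiles}
\begin{gathered}
h_1'=1\ \text{ and }\ 0\le h_0'\le2\quad\text{on }[0,b],\\
h_0'=2\ \text{ on }[0,a+2\eta],\qquad h_0'=0\ \text{ on }[a+3\eta,b].
\end{gathered}
\end{equation}
They exist because the interval $(b,2\pi)$ is free to give each derivative mean zero.

Let $(r,\theta)$ be the polar coordinates of $\by\in\R^2\setminus\{\bzero\}$, with unit vectors $\be_r,\be_\theta$, and call $\tau=\log(1/r)$ the \emph{depth}. The construction has two parameters, $\lambda\in\{0,\eta/32\}$ and $T$. Throughout, $T$ exceeds a sufficiently large threshold depending only on $\sigma$. For $\tau\ge-2$, define
\[
\omega(\tau)=\frac1{T+\lambda\tau},\qquad
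E(\tau)=e^{-(a+\eta)/\omega(\tau)},\qquad
\psi=\theta-\int_0^\tau\omega,\qquad
Q=\omega h_0(\psi)+Eh_1(\psi).
\]
Thus $\psi$ is the polar angle in a frame that turns slowly with depth. We have $\omega\le2/T$, $\omega'=-\lambda\omega^2$, $E\le\omega^2$, $E'=-\lambda(a+\eta)E$ and $\psi_\tau=-\omega$. Hence $Q$, as a function of $(\tau,\theta)$, satisfies
\begin{equation}\label{Qbounds}
|Q|,\ |Q_\theta|,\ |Q_{\theta\theta}|\le B\omega,\qquad
|Q_\tau|,\ |Q_{\tau\tau}|,\ |Q_{\tau\theta}|\le B\omega^2,
\end{equation}
where $B$ depends only on $\sigma$. Put $A=3B+2$ and
\begin{equation}\label{phi}
M(\tau)=\exp\Big(-A\int_0^\tau\omega^2\Big),\qquad
\phi(\by)=rM(1-Q),\qquad \phi(\bzero)=0.
\end{equation}
The factor $M$ supplies the convexity needed to absorb the rotation. For $\lambda>0$, the integral of $\omega$ diverges while that of $\omega^2$ converges. The frame then turns infinitely often, and $\phi$ still has a kink at the origin.

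To join functions smoothly, fix a smooth convex $\chi$ with $\chi(v)=\max\{v,0\}$ for $|v|\ge1$. For $\delta>0$, let $\smax_\delta(p,q)=q+\delta\chi((p-q)/\delta)$. This equals $\max\{p,q\}$ wherever $|p-q|\ge\delta$. For smooth $p$ and $q$, its gradient is a convex combination of $\nabla p$ and $\nabla q$, and its Hessian is
\begin{equation}\label{smax}
\chi'\,\nabla^2p+(1-\chi')\,\nabla^2q+\frac{\chi''}{\delta}(\nabla p-\nabla q)(\nabla p-\nabla q)^\top,
\qquad 0\le\chi'\le1 .
\end{equation}

\begin{lem}\label{convex}
The function $\phi$ has the following properties.\\
(i) For $0<r\le e^2$, we have $\frac34rM\le\phi\le\frac54rM$ and
\begin{equation}\label{grad}
\nabla\phi=M\big[(1+O(\omega))\,\be_r-Q_\theta\,\be_\theta\big].
\end{equation}
In particular, $\|\nabla\phi\|=(1+O(\omega))M\in[M/2,2M]$.\\
(ii) For $0<r\le e^2$, we have $\frac1{8T^2}I\preceq\nabla^2\phi\preceq\frac{2M}rI$.\\
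(iii) There is a strongly convex $\Phi:\R^2\to\R$ that equals $\phi$ for $r\le1$, is minimized at the origin, is $C^\infty$ elsewhere, and satisfies $\frac1{8T^2}I\preceq\nabla^2\Phi\preceq CI$ for $r\ge1$.
\end{lem}
\begin{proof}
(i) Write $\phi=rP$ with $P=M(1-Q)$. Since $\partial_r=-r^{-1}\partial_\tau$, we have $\nabla\phi=(P-P_\tau)\be_r+P_\theta\be_\theta$. The claims follow from $M'=-A\omega^2M$ and (\ref{Qbounds}).

(ii) In the basis $(\be_r,\be_\theta)$,
\begin{align*}
r\nabla^2\phi
&=\begin{pmatrix}P_{\tau\tau}-P_\tau&-P_{\tau\theta}\\-P_{\tau\theta}&P-P_\tau+P_{\theta\theta}\end{pmatrix}\\
&=M\begin{pmatrix}A\omega^2+Q_\tau-Q_{\tau\tau}+O(\omega^3)&Q_{\tau\theta}+O(\omega^3)\\
Q_{\tau\theta}+O(\omega^3)&1+O(\omega)\end{pmatrix}.
\end{align*}
By (\ref{Qbounds}) and the choice of $A$, each diagonal entry of the last matrix exceeds the absolute value of the off-diagonal entry by at least $\omega^2$. For large $T$, its eigenvalues therefore lie in $[\omega^2,2]$. The logarithmic derivative of $M\omega^2/r$ with respect to $\tau$ is $1-A\omega^2-2\lambda\omega>0$. Its value at $\tau=-2$ is at least $e^{-2}T^{-2}$, which gives the lower bound.

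(iii) Let $q=r^2-2$. Then $\phi-q\ge1$ for $r\le1$, and $q-\phi\ge r^2-2-2r\ge1$ for $4\le r\le e^2$. Set $\Phi=\smax_1(\phi,q)$ for $r<e^2$ and $\Phi=q$ for $r>4$. The Hessian bounds follow from (ii) and (\ref{smax}). Thus $\Phi-r^2/(16T^2)$ is convex on every segment avoiding the origin, and by continuity on every segment. The origin is a local minimizer of $\Phi$, hence the global one.
\end{proof}

\subsection{Updates inside the channel}

The \emph{channel} is the open set
\[
W=\{\by:\ 0<r<1,\ \psi\in(0,b)\ \text{modulo }2\pi\}.
\]
It meets every circle of radius less than one about the origin. By (\ref{profiles}), $Q_\theta=\omega h_0'+E\ge E>0$ on $W$.

Consider any $\by$ with $0<r<1$ and $Q_\theta>0$, and let $\bg=\nabla\phi(\by)$. By (\ref{grad}), $\bg$ has polar angle $\theta-\beta$, where
\begin{equation}\label{beta}
0<\beta=O(\omega),\qquad \tfrac12Q_\theta\le\sin\beta\le2Q_\theta .
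\end{equation}
The ray from $\by$ along $-\bg$ passes the origin at distance $r\sin\beta$. Parametrize it as $\by(\gamma)$, where $\gamma\in[\beta,\pi)$ is the angle from $\bg$ to $\by(\gamma)$. This point has polar angle $\theta+\gamma-\beta$ and depth $\tau+D(\gamma)$, where
\[
D(\gamma)=\log\frac{\sin\gamma}{\sin\beta}.
\]
The function $D$ is concave and $D(\beta)=0$. Along the ray, the angle in the turning frame is
\begin{equation}\label{psigamma}
\psi(\gamma)=\psi+\gamma-\beta-\int_\tau^{\tau+D(\gamma)}\omega .
\end{equation}
Here and below, quantities without an argument are evaluated at $\by$.

Equation (\ref{psigamma}) explains the two terms of $Q$. Near the edge $\psi=0$, the first term makes the ray turn faster than the frame. Near the edge $\psi=b$, only the exponentially small second term contributes to $Q_\theta$. The ray then goes so deep that the frame turns farther than the step does.

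\begin{lem}\label{channel}
Let $\by\in W$, $\bg=\nabla\phi(\by)$ and $\gamma\in[\beta,a]$.\\
(i) $\by(\gamma)\in W$ and $0\le D(\gamma)\le4/\omega$.\\
(ii) $\|\by(\gamma)-\by\|\le4(\|\by\|-\|\by(\gamma)\|)$.\\
(iii) $\nabla\phi(\by(a))^\top\bg\le-\frac{1+\sigma}2\|\bg\|^2$.
\end{lem}
\begin{proof}
(i) Choose the polar angle so that $\psi\in(0,b)$. Since $\beta\le4\eta=\pi-a$, we have $D(\gamma)\ge0$. Since $\sin\beta\ge E/2$,
\begin{equation}\label{depth}
\omega D(\gamma)\le\omega\log(2/E)=a+\eta+\omega\log2\le a+2\eta<4 .
\end{equation}
The integrand in (\ref{psigamma}) therefore lies between $\omega/(1+4\lambda)$ and $\omega$, so
\begin{equation}\label{twosided}
\gamma-\beta-\omega D(\gamma)\ \le\ \psi(\gamma)-\psi\ \le\ \gamma-\beta-\frac{\omega D(\gamma)}{1+4\lambda}.
\end{equation}

We first show that $\psi(\gamma)>0$. If $\psi>a+2\eta$, this follows from (\ref{depth}) and (\ref{twosided}). If $\psi\le a+2\eta$, then $Q_\theta\ge2\omega$, and (\ref{beta}) gives $\tan\beta\ge\omega$. By concavity, $D(\gamma)\le(\gamma-\beta)\cot\beta$. Hence $\psi(\gamma)\ge\psi>0$.

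Next we show that $\psi(\gamma)<b$. If $\psi\le a+3\eta$, then $\psi(\gamma)\le2a+3\eta<b$. If $\psi>a+3\eta$, then $Q_\theta=E$, and
\[
\omega D(a)\ge\omega\log\frac{\sin a}{2E}=a+\eta-O(\omega)\ge a+\frac\eta2\ge(1+4\lambda)a .
\]
The right side of (\ref{twosided}) is thus negative at $\gamma=a$. It is convex in $\gamma$ and vanishes at $\gamma=\beta$. Hence $\psi(\gamma)\le\psi<b$.

(ii) The step length is $w=r\cos\beta-r\sin\beta\cot\gamma\le(1+O(\omega))r$, because $\cot\gamma\ge\cot a$. Consequently,
\[
r^2-\|\by(\gamma)\|^2=w(2r\cos\beta-w)\ge\tfrac12wr .
\]
Dividing by $r+\|\by(\gamma)\|\le2r$ proves the claim.

(iii) Between $\by$ and $\by(a)$, the function $M$ is multiplied by a number in $[e^{-4A\omega},1]$. The radial unit vector at $\by(a)$ makes angle $a$ with $\bg$. By (\ref{grad}),
\[
\nabla\phi(\by(a))^\top\bg=(\cos a+O(\omega))\|\bg\|^2,
\]
and $\cos a=-\cos4\eta<-\frac{1+\sigma}2$.
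\end{proof}

We now add the remaining variables. Write $\bx=(\by,\bz)\in\R^2\times\R^{n-2}$, where $\bz$ is absent if $n=2$.

\begin{prop}\label{trap}
Let $0<m\le\frac12$ and $\mu=(1-\sigma)m/8$. Let $F\in\Gamma_2$ agree with $\phi$ on $\{0<r<1,\ M>m\}$, and let
\begin{equation}\label{form}
f(\by,\bz)=F(\by)+\frac\mu2\|\bz\|^2 .
\end{equation}
Suppose that $\by\in W$, $\|\bz\|\le1$ and $M(\tau+4/\omega)>m$. Then every $\sigma$-update $(\by^+,\bz^+)$ of $(\by,\bz)$ satisfies
\[
\by^+=\by(\gamma)\ \text{ for some }\gamma\in[\beta,a],\qquad
\bz^+=(1-\mu\alpha)\bz,\qquad 0\le\mu\alpha\le\|\by\|-\|\by^+\|.
\]
\end{prop}
\begin{proof}
By Lemma~\ref{channel}(i), $F=\phi$ near both $\by$ and $\by(a)$. The only sub-gradient of $f$ at $\bx$ is therefore $(\bg,\mu\bz)$, where $\bg=\nabla\phi(\by)$ and $\|\bg\|\ge m/2$. Thus $\by^+=\by-\alpha\bg$ and $\bz^+=(1-\mu\alpha)\bz$.

Suppose that $\by^+$ lies beyond $\by(a)$ on the ray, and let $\bs=(\bv,\mu\bz^+)\in\partial f(\bx^+)$. Monotonicity of $\partial F$ gives $\bv^\top\bg\le\nabla\phi(\by(a))^\top\bg$. Using Lemma~\ref{channel}(iii) and $\bz^\top\bz^+\le1$, we obtain
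\[
\bs^\top\nabla f(\bx)+\sigma\|\nabla f(\bx)\|^2
\le-\frac{1-\sigma}2\|\bg\|^2+2\mu^2\le-\mu m+2\mu^2<0 .
\]
This contradicts (\ref{sigma}), so $\gamma\le a$. Lemma~\ref{channel}(ii) now gives $\alpha\le8(\|\by\|-\|\by^+\|)/m$.
\end{proof}

Suppose that the proposition applies to the first $k$ updates of a run, and let $r_0=\|\by^0\|$. Then $\sum_{j<k}\mu\alpha_j\le r_0$, so $\prod_{j<k}(1-\mu\alpha_j)\ge1-r_0$. It follows that
\begin{equation}\label{stuck}
\|\bz^k\|\ge(1-r_0)\|\bz^0\|,\qquad
f(\bx^k)-f^*\ge\frac\mu2(1-r_0)^2\|\bz^0\|^2 .
\end{equation}

\section{Convergence analysis}\label{analysis}

We use $\lambda>0$ to confine the iterates forever, and $\lambda=0$ to bound the number of updates on smooth functions.

\subsection{Failure for every parameter sequence}

\begin{thm}\label{main}
Let $n\ge3$ and $0\le\sigma<1$. There are a strongly convex $f\in\Gamma_n$, of class $C^\infty$ outside a subspace of codimension two, and a non-empty open set $U$ disjoint from that subspace, with the following properties.\\
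(i) Every $\sigma$-run starting in $U$ remains in $U$ and converges to a point other than $\bx^*$. This includes Direction PPM with negative sub-gradient directions and any parameters $t_k>0$. The set $U$ contains points arbitrarily close to $\bx^*$.\\
(ii) For every $\epsilon>0$, there is a non-empty open subset of $U$ from which every $\sigma$-run satisfies
\[
f(\bx^k)-f^*\ge(1-\epsilon)\,(f(\bx^0)-f^*)\quad\text{for all }k.
\]
(iii) If condition (\ref{sigma}) is dropped, then $\bx^*$ can be reached from every point of $U$ by at most five steps along negative sub-gradients, each of which decreases $f$.
\end{thm}
\begin{proof}
Take $\lambda=\eta/32$ and $T$ so large that $M\ge e^{-A/(\lambda T)}>\frac12$ at all depths. Define $f$ by (\ref{form}) with $F=\Phi$ and $m=\frac12$. By Lemma~\ref{convex}, $f$ is strongly convex and is smooth outside $\{\by=\bzero\}$, with $\bx^*=\bzero$ and $f^*=0$. Let $U=W\times\{0<\|\bz\|<1\}$, whose closure contains $\bzero$.

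(i) By Proposition~\ref{trap}, Lemma~\ref{channel}(i) and induction, the run stays in $U$. Lemma~\ref{channel}(ii) gives $\sum_k\|\by^{k+1}-\by^k\|\le4r_0$, so $\by^k$ converges. The vectors $\bz^k$ are non-increasing positive multiples of $\bz^0$, and their limit is non-zero by (\ref{stuck}).

(ii) We have $f(\bx^0)\le2r_0+\frac\mu2\|\bz^0\|^2$. Compare this with (\ref{stuck}), taking $\|\bz^0\|>\frac12$ and $r_0$ sufficiently small.

(iii) From a point with $Q_\theta>0$, follow the negative gradient until $\|\by\|$ equals half its starting value for the second time, but stop immediately if $Q_\theta$ vanishes. A completed step ends at the angle $\gamma>\pi/2$ with $\sin\gamma=2\sin\beta$. By (\ref{psigamma}), it increases $\psi$ by $\pi-O(\omega)>3$. By Lemma~\ref{convex}(i), it takes $\phi$ from at least $\frac34rM$ to at most $\frac58rM$. By convexity, an interrupted step also decreases $\phi$. Moreover, $\alpha\le\frac32r/\|\bg\|\le6$ and $\mu\le\frac1{16}$, so $\bz$ shrinks and remains non-zero.

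Since $h_0'$ has mean zero, $h_0'(\psi_*)<0$ for some $\psi_*$. Wherever $\psi=\psi_*$ modulo $2\pi$, we have $Q_\theta=\omega h_0'(\psi_*)+O(\omega^2)<0$. Three completed steps would increase $\psi$ by more than $2\pi$. Hence $Q_\theta$ vanishes during one of the first three steps. At that point $\nabla\phi$ is radial, and a fourth step, again with $\alpha\le6$, reaches $\by=\bzero$. There $(\bzero,\mu\bz)$ is a sub-gradient, and a fifth step with $\alpha=1/\mu$ reaches $\bx^*$.
\end{proof}

In part (i), every search direction is a descent direction and, by convexity, makes an acute angle with $\bx^*-\bx^k$. If $\inf_kt_k>0$, then $\bar\bp_k^\top\nabla f(\bx^{k+1})=-w_k/t_k\to0$ along a sequence converging to a non-critical point. The assumption that fails is thus sub-gradient-relatedness \cite[Definition 6]{hy}. On this function, no choice of sub-gradients and of parameters bounded away from zero can secure it.

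\subsection{Number of updates on smooth functions}

Rounding off the kink restores convergence, but the iterates must still travel down the channel.

\begin{thm}\label{smooth}
Let $n\ge3$ and $0\le\sigma<1$. There is $c>0$, depending only on $\sigma$, such that the following hold for all sufficiently large $\kappa$ and $L$.\\
(i) There are a $C^\infty$ function $f$ on $\R^n$, with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$, and a point $\bx^0$ from which every $\sigma$-run satisfies
\[
f(\bx^k)-f^*\ge0.99\,(f(\bx^0)-f^*)\quad\text{for }k\le c\log\kappa .
\]
(ii) There are a strongly convex $C^\infty$ function $f$ on $\R^n$, with $\nabla^2f\preceq LI$ and with $\|\nabla f\|\le1$ on the unit ball about $\bx^*$, and a point $\bx^0$ in that ball from which every $\sigma$-run satisfies
\[
f(\bx^k)-f^*\ge c\quad\text{for }k\le c\sqrt{\log L}.
\]
\end{thm}
\begin{proof}
Take $\lambda=0$. Then $\omega=1/T$ and $M=r^\nu$, where $\nu=A/T^2\le\frac14$. Given $m\in(0,\frac12]$, put
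\[
\rho=m^{1/\nu},\qquad \delta=m\rho/8,\qquad q=2\delta+mr^2/8 .
\]
For $\rho\le r\le1$, we have $\phi\ge mr/2$, so $\phi-q\ge\delta$. For $r\le\rho/16$, we have $\phi\le2mr\le\delta$, so $q-\phi\ge\delta$. Hence the formulas $F=\smax_\delta(\phi,q)$ for $r<1$ and $F=\Phi$ for $r>\rho$ define a $C^\infty$ function, which equals $q$ near the origin. For $0<r\le\rho$, both $\|\nabla\phi\|$ and $\|\nabla q\|$ are at most $2m$. Lemma~\ref{convex} and (\ref{smax}) give
\[
\min\Big\{\frac1{8T^2},\frac m4\Big\}I\preceq\nabla^2F\preceq\frac C\rho I .
\]
Define $f$ by (\ref{form}); its minimizer is $\bzero$. Start at $\by^0\in W$ and $\|\bz^0\|\le1$. Each update covered by Proposition~\ref{trap} increases the depth by at most $4T$. By induction, (\ref{stuck}) holds whenever
\begin{equation}\label{horizon}
\log(1/r_0)+4Tk<\log(1/\rho).
\end{equation}

(i) Fix $T$ and take $\rho=\kappa^{-1/2}$, so that $m=\rho^\nu\ge\rho^{1/4}$. For large $\kappa$, we have $m\le\frac12$ and $\mu I\preceq\nabla^2f\preceq(C/\rho)I$. The ratio of these bounds is $O(\kappa^{5/8})$, hence at most $\kappa$. Take $r_0=\rho^{1/2}$ and $\|\bz^0\|=1$. Then (\ref{horizon}) holds for $k<(\log\kappa)/(16T)$. The initial error is at most $2r_0+\mu/2$, and $r_0/\mu\to0$ as $\kappa\to\infty$. The claim follows from (\ref{stuck}).

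(ii) Take $m=\frac12$ and $T=\sqrt{\log L}$. Then $\log(1/\rho)=T^2(\log2)/A$, so $C/\rho\le C\sqrt L\le L$ for large $L$. Take $r_0=\|\bz^0\|=\frac12$. Condition (\ref{horizon}) holds for $k\le cT$, and (\ref{stuck}) bounds the error below by $(1-\sigma)/512$. Finally, $\|\nabla f\|\le3$ on the unit ball, so $f/3$ has the required properties.
\end{proof}

Part (ii) rules out an error bound that tends to zero and depends only on $k$, the dimension, the initial distance and the size of the gradient. In particular, with negative gradient directions and a constant $t$, Direction PPM does not inherit the bound $\|\bx^0-\bx^*\|^2/(2tk)$ of PPM.

\subsection{Functions of two variables}

Neither Theorem~\ref{main} nor Theorem~\ref{smooth} has a planar counterpart.

\begin{thm}\label{plane}
(i) For every $f\in\Gamma_2$ and $\bx^0\in\R^2$, there are finite parameters $t_k>0$ and negative sub-gradient descent directions for which Direction PPM, stopped if it reaches a minimizer, satisfies
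\[
f(\bx^k)-f^*\le(3/4)^{\lfloor k/5\rfloor}\,(f(\bx^0)-f^*).
\]
(ii) For every $\sigma\in[0,1)$, there are a differentiable $f\in\Gamma_2$ and a point $\bx^0$ from which every $\sigma$-run satisfies $f(\bx^k)-f^*\ge ce^{-Ck}$ for all $k$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{planeproof}.
\end{proof}

Part (i) is an existence statement, since the choices in its proof use a minimizer. It also shows that the order $\log\kappa$ in Theorem~\ref{smooth}(i) is exact among functions of the form (\ref{form}).

\begin{prop}\label{tight}
Let $f(\by,\bz)=F(\by)+\frac\mu2\|\bz\|^2$, where $\mu>0$, $\kappa\ge2$, and $F:\R^2\to\R$ is $C^2$ with $\mu I\preceq\nabla^2F\preceq\kappa\mu I$. From any point, some $O(\log\kappa)$ updates of Direction PPM along negative gradients at least halve the error.
\end{prop}
\begin{proof}
Let $\Delta>0$ be the initial error, and write $Y=F(\by)-F^*$, $Z=\frac\mu2\|\bz\|^2$ and $\bg=\nabla F(\by)$. A non-null Direction PPM update $\by^+=\by-\alpha\bg$ for $F$ satisfies $0<\nabla F(\by^+)^\top\bg\le(1-\mu\alpha)\|\bg\|^2$, so $\mu\alpha<1$. By Lemma~\ref{attain}, the same $\alpha$ gives a Direction PPM update for $f$. Theorem~\ref{plane}(i) therefore achieves $Y\le\Delta/(8\kappa^2)$ in $O(\log\kappa)$ updates, with $Z\le\Delta$.

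If $Z\le\Delta/4$, we are done. Otherwise take $\alpha=1/(2\mu)$. Since $\|\bg\|^2\le2\kappa\mu Y$,
\[
\nabla f(\bx^+)^\top\nabla f(\bx)\ge-\tfrac\kappa2\|\bg\|^2+\mu Z\ge\mu(Z-\kappa^2Y)>0,
\]
so this is a Direction PPM update. Its error is at most $(1+\kappa^2/4)Y+Z/4\le\Delta/2$.
\end{proof}

\section{Conclusions}\label{conclusions}

We have examined what parameter selection can do for Direction PPM, in exact arithmetic, when the direction is a negative sub-gradient at the current iterate. For finite convex functions with bounded sub-level sets, the best choice converges at a universal linear rate in two variables. In three or more variables, every choice can fail on a non-differentiable function, and every choice can be delayed arbitrarily long on a smooth one. A guarantee for this whole class therefore needs other directions or a different step-size mechanism.

Our results do not cover the averaged and momentum directions used in the experiments of \cite{hy}. Nor do they cover line searches that impose only the Armijo or weak Wolfe conditions. We do not know whether a convex function in finite dimension can defeat all descent steps along negative sub-gradients; by Theorem~\ref{main}(iii), ours does not. We also do not know whether the bound $O(\log\kappa)$ of Proposition~\ref{tight} extends to all smooth strongly convex functions in a fixed dimension.

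\begin{thebibliography}{99}

\bibitem{guler}
O.~G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' \emph{SIAM Journal on Control and Optimization}, vol.~29, no.~2, pp.~403--419, 1991.

\bibitem{hy}
W.-L. Hwang and C.-W. Yueh, ``Directional proximal point method for convex optimization,'' arXiv:2312.02612, 2023.

\bibitem{wolfe}
P.~Wolfe, ``A method of conjugate subgradients for minimizing nondifferentiable functions,'' \emph{Mathematical Programming Study}, vol.~3, pp.~145--173, 1975.

\bibitem{asl}
A.~Asl and M.~L. Overton, ``Analysis of the gradient method with an Armijo--Wolfe line search on a class of non-smooth convex functions,'' \emph{Optimization Methods and Software}, vol.~35, no.~2, pp.~223--242, 2020.

\bibitem{is}
A.~N. Iusem and B.~F. Svaiter, ``A proximal regularization of the steepest descent method,'' \emph{RAIRO Operations Research}, vol.~29, no.~2, pp.~123--130, 1995.

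\bibitem{bp}
J.~Bolte and E.~Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.

\bibitem{ma}
J.~Ma and Y.~Chen, ``A lower bound for stepsize-based acceleration of gradient descent,'' arXiv:2608.10418, 2026.

\bibitem{jeong}
Y.~Jeong and Y.~Hong, ``Silver rate is sharp for gradient descent,'' arXiv:2611.30100, 2026.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{dls}
A.~Daniilidis, O.~Ley, and S.~Sabourau, ``Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions,'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, vol.~94, pp.~183--199, 2010.

\bibitem{nw}
J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed. Springer, 2006.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{plane}}\label{planeproof}

(i) Translate so that $\bx^*=\bzero$ and $f^*=0$, and suppose that $f(\bx^0)>0$. It suffices to reach a value at most $\frac34f(\bx^0)$ within five updates, since the argument can then be repeated. Assume that this is impossible.

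A \emph{pair} is $(\bx,\bg)$ with $\bzero\ne\bg\in\partial f(\bx)$. Its \emph{successors} are the pairs $(\bx-w\bar\bg,\bs)$ with $w\ge0$ and $\bs^\top\bg>0$. Every pair is its own successor. By Lemma~\ref{attain}, passing to a successor does not increase $f$, and takes one update if $w>0$ and none if $w=0$.

Fix $\bg_0\in\partial f(\bx^0)$. Let $S_0=\{(\bx^0,\bg_0)\}$, and let $S_{j+1}$ consist of all successors of pairs in $S_j$. By convexity and our assumption,
\begin{equation}\label{high}
\bg^\top\bx\ge f(\bx)>\tfrac34f(\bx^0)\qquad\text{for all }(\bx,\bg)\in S_5 .
\end{equation}
The signed angle $\beta(\bx,\bg)$ from $\bg$ to $\bx$ thus lies in $(-90^\circ,90^\circ)$ and is continuous on $S_5$.

\medskip
\noindent\emph{Step 1: $\beta$ has constant sign on $S_4$.}
Suppose that $\beta(\bx,\bg)=0$ for a pair in $S_4$. Then $-\bg$ points from $\bx$ to the origin. Let $\bu$ be a point of this segment with $f(\bu)=f(\bx)/2$. Every $\bs\in\partial f(\bu)$ satisfies $\bs^\top\bu\ge f(\bu)>0$, so $(\bu,\bs)\in S_5$. This contradicts (\ref{high}). Hence $\beta\ne0$ on $S_4$.

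The successors of a pair $(\bx,\bg)$ form a connected set. Indeed, for $0<\delta\le\|\bg\|$, those with $\bs^\top\bar\bg\ge\delta$ form a compact set, since sub-level sets are bounded and $\partial f$ is locally bounded with closed graph. By monotonicity of $\partial f$, the corresponding values of $w$ form an interval, and for each $w$ the admissible $\bs$ form a convex set. A compact set that projects onto an interval with connected fibers is connected. All these sets contain $(\bx,\bg)$, so their union is connected.

It follows that $\beta$ has constant sign on $S_4$. After a reflection, we may assume that $\beta>0$ there.

\medskip
\noindent\emph{Step 2: $\beta>48^\circ$ on $S_3$.}
Fix $(\bx,\bg)\in S_3$ and rotate the coordinates so that $\bar\bg=(1,0)$. Then $\bx=(\xi_0,d)$, with $\xi_0>0$ and $d=\|\bx\|\sin\beta(\bx,\bg)>0$. Put $H(\xi)=f(\xi,d)$, and let $\xi_*\le\xi_0$ be its largest minimizer. The sub-gradients of $H$ are the first coordinates of those of $f$.

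The successors of $(\bx,\bg)$ are the pairs $((\xi,d),\bs)$ with $\xi\le\xi_0$ and $s_1>0$. They all have $\xi\in[\xi_*,\xi_0]$. Every value $s_1=\delta\in(0,\|\bg\|)$ occurs, as one sees by minimizing $H(\xi)-\delta\xi$. For each successor, Step~1 and (\ref{high}) give
\begin{equation}\label{twoineq}
s_1d-s_2\xi>0,\qquad s_1\xi+s_2d\ge H(\xi)>\tfrac34f(\bx^0).
\end{equation}
If $\xi\ge0$, multiply the first inequality by $d$, multiply the second by $\xi$, and add. This yields
\begin{equation}\label{slope}
s_1\ge\frac{\xi}{\xi^2+d^2}\,H(\xi).
\end{equation}
If $\xi_*$ were positive, (\ref{slope}) would bound $s_1$ away from zero. Hence $\xi_*\le0$. For $0<\xi<\xi_0$, every sub-gradient at $(\xi,d)$ therefore defines a successor, and $H'/H\ge\xi/(\xi^2+d^2)$ almost everywhere on this interval. Integrating, and using continuity at $\xi=0$, we obtain
\[
\tfrac34f(\bx^0)\le H(0)\le H(\xi_0)\frac d{\|\bx\|}\le f(\bx^0)\sin\beta(\bx,\bg).
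\]
Since $\sin48^\circ<\frac34$, the claim follows.

\medskip
\noindent\emph{Step 3: three turns give a contradiction.}
In the coordinates of Step~2, (\ref{twoineq}) shows that $s_2$ stays above a positive constant as $s_1\to0$. The angle from $\bg$ to $\bs$ then tends to $90^\circ$. By connectedness, every pair in $S_3$ has a successor for which this angle is exactly $89^\circ$.

Starting with $(\bu_0,\bg_0)=(\bx^0,\bg_0)$, choose such successors $(\bu_j,\bg_j)\in S_j$ for $j=1,2,3$. Their angles $\beta_j=\beta(\bu_j,\bg_j)$ lie in $(48^\circ,90^\circ)$. Since $\bu_{j+1}-\bu_j$ is parallel to $\bg_j$,
\[
\|\bu_j\|\sin\beta_j=\|\bu_{j+1}\|\sin(89^\circ+\beta_{j+1})\le\|\bu_{j+1}\|\sin43^\circ .
\]
Thus $\|\bu_3\|\ge\|\bu_0\|$. The angle from $\bg_0$ to $\bu_3$ is $267^\circ+\beta_3\in(315^\circ,357^\circ)$, so
\[
\bar\bg_0^\top\bu_3\ge\|\bu_3\|\cos45^\circ>\|\bu_0\|\cos\beta_0=\bar\bg_0^\top\bu_0 .
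\]
By convexity, $f(\bu_3)>f(\bu_0)$. This is impossible, because passing to a successor does not increase $f$.

\medskip
(ii) Take $\lambda=0$, fix $T$ with $\nu=A/T^2\le1$, and let $f=\Phi$. For $r\le1$, Lemma~\ref{convex}(i) gives $\frac34r^{1+\nu}\le f\le\frac54r^{1+\nu}$. Hence $f$ is differentiable at the origin as well as elsewhere. Start at a point of $W$ with radius $\frac12$. Proposition~\ref{trap}, with $n=2$ and $m$ sufficiently small, applies to each update in turn. By Lemma~\ref{channel}(i), $\|\bx^k\|\ge\frac12e^{-4Tk}$. Therefore $f(\bx^k)-f^*\ge\frac3{16}e^{-8Tk}$. \qed

\end{document}
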